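# Selection of Identifiability Criteria for Total Effects in Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuroki and Cai have given graphical rules that rank the back door criterion and conditional instrumental variables (IVs) by asymptotic variance. This paper asks when these rankings hold at a fixed sample size and for every error tolerance. For any fixed number of instruments, stronger instruments are always better in this sense if and only if the squared confounding correlation is at most 1/2. For one instrument, we find the exact strength at which the ranking is restored. We also give necessary and sufficient conditions for each of the two rankings to follow from the graph alone.

## 1 INTRODUCTION

A path diagram often offers several ways to identify the total effect of a treatment $X$ on a response $Y$. Two of them are the back door criterion (Pearl, 2000) and the conditional IV method (Brito and Pearl, 2002). The analyst would like to choose the most accurate one before collecting data.

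Kuroki and Cai (2004) gave two rules for this choice. Their *instrument rule* prefers an instrument that, together with the covariates, d-separates $X$ from its competitor. Their *back door rule* prefers adjustment to the IV method under two further d-separations. Henckel et al. (2022, 2024) extended such comparisons to more general covariate sets and instrument sets. All these rules concern asymptotic variances. Rutsch et al. (2025) treat finite-sample mean squared error, but for adjustment only. With one instrument the IV estimator does not even have a mean (Kinal, 1980), so its finite-sample accuracy must be measured in another way.

The exact distribution of two-stage least squares is classical (Richardson, 1968; Sawa, 1969). Nelson and Startz (1990) described its behavior under a weak instrument, and Angrist and Kolesár (2024) studied its bias and coverage as functions of confounding. The closest result that we know is due to Owen (1976): bias and mean squared error, when they exist, do not increase with the sample size. This leaves open whether a large error becomes less probable as the instruments become more informative.

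In this paper, we compare the probabilities of exceeding each error tolerance. The instrument rule survives this comparison up to a sharp level of confounding, which depends neither on the sample size nor on the number of instruments (Proposition 1). Beyond that level, a single instrument needs a critical strength (Proposition 2). The graph alone guarantees the instrument rule only when the covariates already satisfy the back door criterion (Proposition 3). The back door rule survives under a condition on the number of covariates, and a relaxed form of it is necessary and sufficient (Proposition 4). A numerical example and an application follow.

## 2 IDENTIFIABILITY CRITERIA AND ESTIMATION ERRORS

### 2.1 PATH DIAGRAM

A path diagram is a directed acyclic graph $G$ with equations

$$V_i=\sum_{V_j\in \mathrm{pa}(V_i)}\alpha_{ij}V_j+\epsilon_i ,$$

whose errors are independent and normal with positive variances. Some vertices may be unobserved. A *parameter value* specifies the coefficients and the error variances. We allow zero coefficients. By continuity, excluding them would not change the results.

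Let $Y$ be a descendant of $X$, let $\tau$ be the total effect, and put $U=Y-\tau X$. All covariates and instruments are nondescendants of $X$. Deleting the arrows out of $X$ gives the graph $G_{\underline X}$. With the same parameter value, this leaves $X$ and its nondescendants unchanged, and the vertex $Y$ then carries $U$.

All d-separations and ancestral sets below refer to $G_{\underline X}$. The set $\mathrm{an}(\boldsymbol A)$ of ancestors includes $\boldsymbol A$. "$\boldsymbol C$ d-separates $V$ from $\boldsymbol A$" means from $\boldsymbol A\setminus\boldsymbol C$. We write $\sigma_{xx\cdot t}=\mathrm{var}(X\mid\boldsymbol T)$, and similarly for other variables.

### 2.2 IDENTIFIABILITY CRITERIA

**DEFINITION 1**

A set $\boldsymbol S$ satisfies the *back door criterion* if it d-separates $X$ from $Y$. A set $\boldsymbol Z$ disjoint from $\boldsymbol T$ is a *conditional IV set given* $\boldsymbol T$ if $\boldsymbol T$ d-separates $\boldsymbol Z$ from $Y$ but not from $X$. □

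We have $n$ independent observations, and every regression has an intercept. For $n\ge|\boldsymbol S|+2$, the least squares back door estimator satisfies

$$\hat\beta_{yx\cdot s}-\tau\ \sim\ \sqrt{\frac{\sigma_{uu\cdot s}}{\sigma_{xx\cdot s}}}\ \frac{\xi}{\chi_{n-|\boldsymbol S|-1}}, \tag{1}$$

where $\xi$ is standard normal and independent of the denominator.

The IV estimator is the two-stage least squares estimator $\hat\tau_{z\cdot t}=x'Py/x'Px$. Here $x,y$ are residual vectors after regression on $\boldsymbol T$, and $P$ projects onto the corresponding residuals of $\boldsymbol Z$. Put $k=|\boldsymbol Z|$ and $m=n-|\boldsymbol T|-1$. We assume $m\ge k+2$ throughout.

Define the *strength* and the *confounding correlation* by

$$r^2=1-\sigma_{xx\cdot zt}/\sigma_{xx\cdot t},\qquad \rho=\mathrm{cor}(X,U\mid \boldsymbol T).$$

They satisfy $r^2+\rho^2<1$. The asymptotic variance of $\hat\tau_{z\cdot t}$ is $\sigma_{uu\cdot t}/(n\sigma_{xx\cdot t}r^2)$, and $\rho$ does not depend on the choice of instruments.

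**DEFINITION 2**

An estimator $\hat\tau_1$ *dominates* $\hat\tau_2$ at a parameter value if

$$\Pr(|\hat\tau_1-\tau|>\delta)\le\Pr(|\hat\tau_2-\tau|>\delta)\quad\text{for all }\delta>0 .$$

It *dominates in* $G$ if this holds at every parameter value. □

This is the stochastic domination of Hwang (1985), with ties allowed. It is equivalent to having no larger risk under every loss that increases with the absolute error.

## 3 SELECTION OF IDENTIFIABILITY CRITERIA

### 3.1 LEMMAS

Put

$$q=\frac{|\rho|}{\sqrt{1-\rho^2}},\quad \lambda=\frac{r^2}{1-\rho^2},\quad \kappa=\frac{\lambda}{1-\lambda},\quad \nu=\frac{m-k-2}{2},\quad c=\frac1\delta\sqrt{\frac{\sigma_{uu\cdot t}}{(1-\rho^2)\sigma_{xx\cdot t}}}.$$

Replacing $\boldsymbol Z$ by another conditional IV set of the same size changes only $\lambda$ and $\kappa$.

**LEMMA 1**

(a) $\Pr(|\hat\tau_{z\cdot t}-\tau|>\delta)$ is the probability that a point with polar coordinates $(D,\varphi)$ lies in one of the two discs whose diameters are $[q-c,q]$ and $[q,q+c]$ on the horizontal axis. The coordinates are independent. The angle has density proportional to $\sin^{k-2}\varphi$ on $(0,\pi)$; for $k=1$ it is uniform on $\{0,\pi\}$.

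(b) The law of $D$ depends only on $m,k,\lambda$, and

$$\Lambda(d):=\frac{\partial}{\partial\lambda}\Pr(D>d)=C_\lambda\Big(\frac{d}{1+d^2}\Big)^{k}H\Big(\frac{d^2}{1+d^2}\Big),\qquad H(B)=h(\kappa B). \tag{2}$$

Here $C_\lambda>0$, and $h$ is a smooth positive function determined by $m$ and $k$. The function $zh'(z)/h(z)$ is nondecreasing with values in $[0,\nu]$. For $k=1$,

$$h(z)=\int_0^1\{1+z(1-w^2)\}^{\nu}\,dw. \tag{3}$$

□

**PROOF**

The residuals behave as $m$ independent draws from the conditional law given $\boldsymbol T$. Scale $X$ and $U$ to unit conditional variance, and change the sign of $U$ if necessary so that $\rho\ge0$.

Write $X=\sqrt{1-\rho^2}\,(qU+W)$. Then $U$ is independent of $(W,\boldsymbol Z)$, and $W$ has unit variance and squared multiple correlation $\lambda$ with $\boldsymbol Z$. Let $u,w\in\mathbb R^k$ be the projected residual vectors of $U,W$ in an orthonormal basis of the range of $P$. Then $u$ is standard normal and independent of $w$, and

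$$\sqrt{1-\rho^2}\,(\hat\tau_{z\cdot t}-\tau)=\frac{(qu+w)'u}{|qu+w|^2}. \tag{4}$$

Taking $D=|w|/|u|$, and $\varphi$ as the angle between $-w$ and $u$, gives (a).

Given the instruments, $|w|^2/(1-\lambda)$ is noncentral $\chi^2_k$. Its noncentrality is distributed as $\kappa\chi^2_m$. Hence, as in the theory of the multiple correlation coefficient (Gurland, 1968),

$$E\,e^{-s|w|^2/2}=\{1+(1-\lambda)s\}^{\nu+1}(1+s)^{-m/2}.$$

The Laplace transform of $y\mapsto\Pr(|w|^2/2>y)$ therefore has $\lambda$-derivative

$$(\nu+1)(1-\lambda)^\nu(1+s)^{-k/2-1}\{1+\kappa/(1+s)\}^{\nu}.$$

Termwise inversion for large $s$ gives

$$\frac{\partial}{\partial\lambda}\Pr(|w|^2/2>y)=\frac{(\nu+1)(1-\lambda)^\nu}{\Gamma(k/2+1)}\,y^{k/2}e^{-y}M(\kappa y), \tag{5}$$

where $M(z)={}_1F_1(-\nu;k/2+1;-z)$. Kummer's transformation shows that $M>0$. Set $y=d^2|u|^2/2$ and average over $u$. This yields (2) with $h(z)=E\,M(zL)$, where $L$ is gamma distributed with shape $k$. For $k=1$, comparison of power series and analytic continuation give (3).

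If $\nu=0$, then $h=1$. Otherwise put $e=zM'/M$. Kummer's equation becomes

$$ze'=z(\nu-e)-e(e+k/2),\qquad e(0)=0,\quad e'(0)>0.$$

At a first zero of $e'$ we would have $0<e<\nu$ and $ze''=\nu-e>0$, which is impossible. Thus $e'>0$, and the equation gives $e<\nu$. So $\log M$ is convex in $\log z$, with slope in $[0,\nu]$. Averaging over $L$ preserves the bounds on the slope, and it preserves convexity by Hölder's inequality. Q.E.D.

Write $\eta(B)=BH'(B)/H(B)$, which is nonnegative and nondecreasing. With $B=d^2/(1+d^2)$, equation (2) gives

$$\frac{\partial\log\Lambda}{\partial\log d^2}=\frac{\eta(B)-k(d^2-1)/2}{1+d^2}. \tag{6}$$

A ray from the origin meets each disc in at most one interval of distances $(d_1,d_2)$, which we call a *chord*. By Lemma 1,

$$-\frac{\partial}{\partial\lambda}\Pr(|\hat\tau_{z\cdot t}-\tau|>\delta)=\Phi(c):=E_\varphi\sum_{\text{chords}}\{\Lambda(d_2)-\Lambda(d_1)\}. \tag{7}$$

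For $k=1$ this reads $2\Phi(c)=\Lambda(q+c)-\Lambda(q-c)$, with $\Lambda$ extended as an odd function.

**LEMMA 2**

Let $0<d_1<d_2$ and $N=d_1d_2-1$. If $\eta(d_1^2/(1+d_1^2))\ge kN/2$, then $\Lambda(d_2)\ge\Lambda(d_1)$. In particular, this holds if $d_1d_2\le1$. □

**PROOF**

If $N\le0$, each factor in (2) is at least as large at $d_2$ as at $d_1$.

If $N>0$, then (6) is at least $(k/2)\{(2+N)/(1+d^2)-1\}$ on $[d_1,d_2]$. The range of $\log d^2$ is symmetric about $\log A$, where $A=1+N>1$, and

$$\frac1{1+Ae^{t}}+\frac1{1+Ae^{-t}}=1-\frac{A^2-1}{1+2A\cosh t+A^2}\ge\frac{2}{2+N}.$$

Hence the integral of (6) over this range is nonnegative. Q.E.D.

For $k\ge2$, the farther disc can make a negative contribution to (7). The next lemma shows that the nearer disc compensates for it.

**LEMMA 3**

If $q\le1$, then $\Phi(c)\ge0$ for all $c>0$. □

**PROOF**

If $q=0$, every chord starts at the origin and the claim is immediate. If $k=1$, it is immediate for $c\ge q$ and follows from Lemma 2 for $c<q$. Assume now $k\ge2$ and $q>0$. Put

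$$a=q+c,\quad b=q-c,\quad \theta=\frac{1+a^2}{1+b^2},\quad g=\frac{\theta b}{a},\quad N=aq-1.$$

We have $\theta>1$, and $g<1$ because $ab<1$.

*Step 1: a common parametrization.* For $p\in\{a,b\}$, the upper semicircle with endpoints $p,q$ consists of the points $(p+q\omega,\,c\sqrt\omega)/(1+\omega)$ with $\omega>0$. On it $d^2=(p^2+q^2\omega)/(1+\omega)$, and

$$\Big(\frac d{1+d^2}\Big)^k\sin^{k-2}\varphi\ \frac{\partial\varphi}{\partial\omega}=\frac{c^{k-1}\,\omega^{(k-3)/2}\,(p-q\omega)}{2\{1+p^2+(1+q^2)\omega\}^k}.$$

Rays leave the farther disc where $a>q\omega$, and leave the nearer disc where $q\omega>b$.

Substitute $\omega=ax/q$ for $p=a$, and $\omega=ax/(q\theta)$ for $p=b$. Put $\Delta(x)=1+a^2+(1+q^2)ax/q$ and $\mu(dx)=x^{(k-3)/2}\Delta(x)^{-k}dx$. Then $\Phi(c)$ is a positive multiple of

$$\theta^{(k-1)/2}\int_0^\infty F_b\,d\mu-\int_0^\infty F_a\,d\mu, \tag{8}$$

where

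$$F_a=(x-1)H(B_a),\quad F_b=(x-g)H(B_b),\quad B_a=\frac{a^2+aqx}{\Delta(x)},\quad B_b=\frac{\theta b^2+aqx}{\Delta(x)}.$$

*Step 2: whole chords.* The ends of a chord of the farther disc have parameters $x>1$ (entry) and $1/x$ (exit), and $d_1d_2=aq$. If $b>0$, the ends of a chord of the nearer disc have parameters $x$ and $g^2/x$, and $d_1d_2=bq<1$. If $b\le0$, then $F_b\ge0$ everywhere. With $g_+=\max(g,0)$, Lemma 2 therefore gives

$$\int_{g_+^2/x_*}^{x_*}F_b\,d\mu\ge0\qquad(1\le x_*\le\infty). \tag{9}$$

In particular $\int F_b\,d\mu\ge0$. If $N\le0$, Lemma 2 also gives $\int F_a\,d\mu\le0$, and we are done.

Let $N>0$. Since $B_a$ decreases in $x$, there is $x_*\in[1,\infty]$ such that $\eta(B_a)\ge kN/2$ on $(1,x_*)$ and $\eta(B_a)\le kN/2$ on $(x_*,\infty)$. By Lemma 2,

$$\int_{1/x_*}^{x_*}F_a\,d\mu\le0. \tag{10}$$

*Step 3: the remaining points.* Let $\ell(x)=H(B_a)/H(B_b)$. Its logarithm is the integral of $\eta(e^t)$ over $[\log B_b,\log B_a]$. Both the upper end and the length of this interval decrease in $x$. Hence $\ell$ is nonincreasing.

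Put $K=\min\{\ell(1),\theta^{(k-1)/2}\}$. We claim that

$$KF_b\ge F_a\quad\text{for }x<1\text{ and for }x>x_*. \tag{11}$$

For $x<1$, this follows from $g<1$ and $K\le\ell(x)$. For $x>x_*$ with $K=\ell(1)$, it follows from $g<1$ and $K\ge\ell(x)$. In the remaining case it follows from

$$\ell(x)\le (B_a/B_b)^{kN/2}\le\theta^{(k-1)/2}\,\frac{x-g}{x-1}. \tag{12}$$

The first inequality in (12) holds by the choice of $x_*$. The second is elementary and is proved in the Appendix.

Let $O$ be the complement of the interval in (9). Using (9), (11), the fact that $F_a<0$ on $(0,1)$, and (10), we obtain

$$K\int F_b\,d\mu\ \ge\ K\int_O F_b\,d\mu\ \ge\ \int_O F_a\,d\mu\ \ge\ \int_{x\notin(1/x_*,\,x_*)}F_a\,d\mu\ \ge\ \int F_a\,d\mu .$$

Since $K\le\theta^{(k-1)/2}$ and $\int F_b\,d\mu\ge0$, (8) is nonnegative. Q.E.D.

The last two lemmas concern the graph. Both use a consequence of the Cauchy–Schwarz inequality. If assigning the values $e_i$ to the errors produces $V=1$ and $\boldsymbol B=0$, then

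$$\mathrm{var}(V\mid\boldsymbol B)\ge\Big\{\sum_i e_i^2/\mathrm{var}(\epsilon_i)\Big\}^{-1}. \tag{13}$$

**LEMMA 4**

For a vertex $V\notin\boldsymbol A\cup\boldsymbol B$, the following are equivalent.

1. $\boldsymbol B\cap\mathrm{an}(\{V\}\cup\boldsymbol A)$ d-separates $V$ from $\boldsymbol A$.
2. Some subset of $\boldsymbol B$ d-separates $V$ from $\boldsymbol A$.
3. $\mathrm{var}(V\mid\boldsymbol B)\le\mathrm{var}(V\mid\boldsymbol A)$ at every parameter value.
4. $\mathrm{var}(V\mid\boldsymbol B)/\mathrm{var}(V\mid\boldsymbol A)$ is bounded over all parameter values. □

The equivalence of 1 and 2 is known (Tian et al., 1998).

**PROOF**

A separator $\boldsymbol C\subseteq\boldsymbol B$ gives $\mathrm{var}(V\mid\boldsymbol B)\le\mathrm{var}(V\mid\boldsymbol C)=\mathrm{var}(V\mid\boldsymbol C,\boldsymbol A)\le\mathrm{var}(V\mid\boldsymbol A)$. Thus $1\Rightarrow2\Rightarrow3\Rightarrow4$.

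Suppose that 1 fails, and let $\boldsymbol W=\mathrm{an}(\{V\}\cup\boldsymbol A)$. By the moralization criterion (Lauritzen et al., 1990), the moral graph of $\boldsymbol W$ has a path from $V$ to $\boldsymbol A$ avoiding $\boldsymbol B$. Take a shortest one. Nonconsecutive vertices on it are nonadjacent in the moral graph, so none of its vertices has two parents on it.

Cut the path at each step that is not an arrow. This leaves segments $1,\dots,s$. Each has exactly one *source*, that is, a vertex with no parent on the path. The two ends of the $j$th cut have a common child $C_j\in\boldsymbol W$. By minimality, these children are distinct and off the path.

For $\zeta>0$ put $f_j=1+j\zeta$. In segment $j$, give weight $f_{j-1}$ to the vertices before the source, $-f_j$ to those after it, and $-\zeta$ to the source. Give weight 1 to the other vertices of $\boldsymbol W$. Choose the coefficients as follows.

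- The arrows of the path have coefficient 1.
- The arrows into $C_j$ from segments $j$ and $j+1$ have coefficients $-f_j$ and $f_j$.
- Each vertex of $\boldsymbol W\setminus\boldsymbol A$ off the path has a child in $\boldsymbol W$. The arrow to one such child has as coefficient the reciprocal of that child's weight.
- All other coefficients are zero.

At each vertex of $\boldsymbol W\setminus\boldsymbol A$, the weight equals the sum over its children of coefficient times weight, except at $V$, where it exceeds that sum by 1. Hence the weighted sum of the errors equals $V$ plus a linear combination of $\boldsymbol A$.

Give the sources error variance 1, and all other vertices sufficiently small error variances. Then $\mathrm{var}(V\mid\boldsymbol A)\le(s+1)\zeta^2$. On the other hand, errors equal to 1 at the sources and 0 elsewhere produce the value 1 on the path and 0 off it. By (13), $\mathrm{var}(V\mid\boldsymbol B)\ge1/s$. Letting $\zeta\to0$ shows that 4 fails. Q.E.D.

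**LEMMA 5**

Suppose that $\boldsymbol T$ does not d-separate $X$ from $V$, where $V$ is $Y$ or an instrument. Then along some sequence of parameter values,

$$\sigma_{xx\cdot t}/\sigma_{xx}\to1,\qquad \sigma_{xx\cdot vt}/\sigma_{xx}\to0.$$

If $V$ is an instrument, $U$ can be kept independent of $X$ and its nondescendants. □

**PROOF**

We use a reduction familiar from Meek (1995). Choose a d-connecting path and, for each collider, a directed *branch* ending at its first vertex in $\boldsymbol T$. Minimize first the number of colliders and then the total length of the branches.

If a branch met the path again, rerouting the path along it would remove a collider or shorten a branch. If two branches met, rerouting through their meeting point would remove a collider. So neither happens.

Give these arrows coefficient 1 and all others coefficient 0. Let $\epsilon_1,\dots,\epsilon_s$ be the errors at the sources of the path, starting from $X$, with variances $1,v,\dots,v$. As the other variances tend to zero, $X$ tends to $\epsilon_1$, $V$ to $\epsilon_s$, and the ends of the branches to $\epsilon_j+\epsilon_{j+1}$. Thus $\sigma_{xx}\to1$ and $\sigma_{xx\cdot vt}\to0$.

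Alternating signs in (13) give $\sigma_{xx\cdot t}\ge\{1+(s-1)/v\}^{-1}$. Now let $v\to\infty$. If $V$ is an instrument, $Y$ lies on neither the path nor a branch, so $U$ is just the error of $Y$. Q.E.D.

### 3.2 CONDITIONAL IV SELECTION

Let $\boldsymbol Z_1,\boldsymbol Z_2$ be conditional IV sets given $\boldsymbol T$, both of size $k$. Denote their strengths by $r_1^2,r_2^2$ and their estimators by $\hat\tau_1,\hat\tau_2$. When $r_1^2>r_2^2$, the asymptotic variance favors $\hat\tau_1$. We say that the ranking *reverses* if $\Pr(|\hat\tau_1-\tau|>\delta)>\Pr(|\hat\tau_2-\tau|>\delta)$ for all large $\delta$.

**PROPOSITION 1**

Let $k\ge1$, $m\ge k+2$ and $r_1^2>r_2^2$.

1. If $\rho^2\le1/2$, then $\hat\tau_1$ dominates $\hat\tau_2$.
2. If $\rho^2>1/2$, the ranking reverses whenever $r_1^2$ is sufficiently small.
3. If $\rho^2>(m-2)/(m+k-2)$, the ranking always reverses. □

**PROOF**

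Part 1 follows by integrating (7) in $\lambda$ and applying Lemma 3.

By (6), $\Lambda'(q)<0$ exactly when

$$\eta(\rho^2)<k(q^2-1)/2. \tag{14}$$

Suppose that (14) holds between the two strengths. By continuity, for small $c$ the function $\Lambda$ is strictly decreasing on $(q-c,q+c)$ throughout that range of $\lambda$. Every chord then contributes negatively to (7), so the ranking reverses.

If $q>1$, (14) holds for small $\lambda$, because $\eta=0$ at $\lambda=0$. If $q^2>(m-2)/k$, it holds for every $\lambda$, because $\eta\le\nu$. These are parts 2 and 3. Q.E.D.

Parts 1 and 2 also hold in the classical model with fixed instruments. There $\rho$ is the correlation of the two equation errors, and strength is the concentration parameter. Equation (4) holds with $|w|^2$ noncentral $\chi_k^2$, and (5) is replaced by a noncentral $\chi^2_{k+2}$ density. Thus $H$ is a power series with nonnegative coefficients, and it is constant at strength zero. Its $\eta$ is again nonnegative and nondecreasing, which is all that Lemmas 2 and 3 use. For $\rho^2\le1/2$, this extends Owen's monotonicity of the mean squared error to every increasing loss.

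For one instrument, the point at which the ranking is restored can be located exactly. With $h$ as in (3), consider the following condition on a strength $r^2>0$:

$$r^2\Big\{m-1+\frac1{z\,h(z)}\Big\}\ge1,\qquad z=\frac{r^2\rho^2}{1-r^2-\rho^2}. \tag{15}$$

It is understood to hold when $\rho=0$.

**PROPOSITION 2**

Let $k=1$ and $r_1^2>r_2^2>0$. If (15) holds at one strength, it holds at every larger strength. Moreover:

1. If $r_2^2$ satisfies (15), then $\hat\tau_1$ dominates $\hat\tau_2$.
2. If $r_1^2$ violates (15), the ranking reverses and neither estimator dominates the other.

In particular, $r_2^2\ge1/(m-1)$ guarantees domination for every $\rho$, and no smaller bound does. □

**PROOF**

Two substitutions in (3) give

$$J(z):=\sqrt z\,h(z)=(1+z)^{\nu+1/2}\int_0^{\sqrt z}(1+v^2)^{-\nu-3/2}\,dv.$$

The integral is increasing and concave in $z$, so $J$ is increasing and log-concave. Hence

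$$\frac{2J'(z)}{J(z)}=\frac{m-2}{1+z}+\frac1{\sqrt z\,(1+z)J(z)}$$

is decreasing and convex, because each term is the reciprocal of an increasing log-concave function.

Put $y=1/(1+d^2)$. Then $\Lambda$ is proportional to $\sqrt y\,J(\kappa(1-y))$, and

$$-2\,\frac{\partial\log\Lambda}{\partial y}=\Psi(y)-\frac1y,\qquad \Psi(y)=\frac{2\kappa J'(\kappa(1-y))}{J(\kappa(1-y))}.$$

The function $\Psi$ is increasing and convex. Let $y_0=1/(1+q^2)=1-\rho^2$. For $q>0$, the condition $\Lambda'(q)\ge0$ means $\Psi(y_0)\ge1/y_0$. Since $z=\kappa\rho^2$ and $\kappa y_0/(1+z)=r^2/(1-r^2)$, this is (15).

So (15) is the negation of (14). It persists as the strength grows, because $\eta(\rho^2)$ is nondecreasing in $\kappa$. The reversal in part 2 follows as in Proposition 1. The weaker instrument cannot dominate either, since $\Phi(c)>0$ for $c\ge q$.

For part 1, we show that (15) implies $\Lambda(q+c)\ge\Lambda(q-c)$ for all $c>0$. This is clear for $c\ge q$, and Lemma 2 covers $0<q^2-c^2\le1$. Otherwise put $y_\pm=1/\{1+(q\pm c)^2\}$. Then

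$$\frac1{y_+y_-}-\frac1{y_0^2}=c^2(c^2+2-2q^2)<0,$$

so the geometric and arithmetic means of $y_\pm$ both exceed $y_0$. Apply Jensen's inequality to $\Psi$, and use that the logarithmic mean is at least the geometric mean:

$$2\log\frac{\Lambda(q+c)}{\Lambda(q-c)}=\int_{y_+}^{y_-}\Big\{\Psi(y)-\frac1y\Big\}dy\ \ge\ (y_--y_+)\Big\{\Psi(y_0)-\frac1{y_0}\Big\}\ \ge\ 0 .$$

Finally, $r_2^2\ge1/(m-1)$ implies (15). If instead $r_2^2<1/(m-1)$, choose $r_1^2$ between these two values and $\rho^2$ between $(m-2)/(m-1)$ and $1-r_1^2$. Part 3 of Proposition 1 then gives a reversal. Q.E.D.

We now return to the graph. Write $\boldsymbol Z_1\succeq\boldsymbol Z_2$ if some subset of $\boldsymbol Z_1\cup\boldsymbol T$ d-separates $X$ from $\boldsymbol Z_2\cup\boldsymbol T$. By Lemma 4, this says that $r_1^2\ge r_2^2$ at every parameter value.

**PROPOSITION 3**

$\hat\tau_1$ dominates $\hat\tau_2$ in $G$ if and only if $\boldsymbol Z_1\succeq\boldsymbol Z_2$ and at least one of the following holds:

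1. $\boldsymbol T$ satisfies the back door criterion.
2. $\boldsymbol Z_2\succeq\boldsymbol Z_1$, in which case the two estimators always have the same law. □

**PROOF**

In case 1 we have $\rho=0$, and in case 2 the strengths are equal. This proves sufficiency.

Suppose that domination holds. Increasing the error variance of $Y$ sends $\rho$ to zero and leaves the strengths unchanged. At $\rho=0$, (4) and (5) show that the error probabilities strictly decrease with strength. Hence $r_1^2\ge r_2^2$ always, that is, $\boldsymbol Z_1\succeq\boldsymbol Z_2$.

If 1 fails, Lemma 5 with $V=Y$ shows that $\rho^2>(m-2)/(m+k-2)$ on a nonempty open set of parameter values. If 2 also fails, $r_1^2-r_2^2$ is a nonzero, nonnegative rational function of the parameter. It is therefore positive somewhere in that open set, and there the ranking reverses by Proposition 1. Q.E.D.

For distinct single instruments, $Z_1\succeq Z_2$ is equivalent to the hypothesis of the instrument rule, that $\{Z_1\}\cup\boldsymbol T$ d-separates $X$ from $Z_2$. This follows from the weak union property, since $\boldsymbol T$ alone does not separate them. The intersection property excludes case 2. Thus the graph guarantees the instrument rule in finite samples exactly when no instrument is needed.

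### 3.3 BACK DOOR CRITERION vs. CONDITIONAL IV METHOD

**PROPOSITION 4**

Let $\boldsymbol S$ satisfy the back door criterion, and let $\boldsymbol Z$ be a conditional IV set given $\boldsymbol T$. At any fixed sample size, $\hat\beta_{yx\cdot s}$ dominates $\hat\tau_{z\cdot t}$ in $G$ if and only if

1. some subset of $\boldsymbol T$ d-separates $X$ from $\boldsymbol S$,
2. some subset of $\boldsymbol S$ d-separates $Y$ from $\boldsymbol T$, and
3. $|\boldsymbol S|\le|\boldsymbol T|$. □

**PROOF**

*Sufficiency.* By Lemma 4, we always have $\sigma_{xx\cdot t}\le\sigma_{xx\cdot s}$ and $\sigma_{uu\cdot s}\le\sigma_{uu\cdot t}=\sigma_{uu\cdot zt}$. By the same lemma, $\boldsymbol S^*=\boldsymbol S\cap\mathrm{an}(\{Y\}\cup\boldsymbol Z\cup\boldsymbol T)$ d-separates $Y$ from $\boldsymbol Z\cup\boldsymbol T$.

Condition 1 implies $\boldsymbol S\cap\mathrm{an}(X)\subseteq\mathrm{an}(\boldsymbol T)$. So $\boldsymbol S^*$ is also the part of $\boldsymbol S$ in $\mathrm{an}(\{X,Y\}\cup\boldsymbol Z\cup\boldsymbol T)$. A path d-connecting $X$ and $Y$ given $\boldsymbol S^*$ would lie in this ancestral set, and would therefore d-connect them given $\boldsymbol S$. Hence $\boldsymbol S^*$ d-separates $Y$ from $X$ as well, and $\sigma_{uu\cdot s}\le\sigma_{uu\cdot xzt}$.

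Given the sample of $(X,\boldsymbol Z,\boldsymbol T)$, the IV error is normal with variance

$$\sigma_{uu\cdot xzt}/x'Px\ \ge\ \sigma_{uu\cdot s}/x'x .$$

Moving the mean of a normal variable away from zero makes its absolute value stochastically larger. Also $x'x\sim\sigma_{xx\cdot t}\chi^2_m$, and $m\le n-|\boldsymbol S|-1$. Comparison with (1) proves domination.

*Necessity.* With $X$ and $U$ scaled to unit conditional variance, the absolute IV error is at most $|u|/|Px|$. Here $|u|\sim\chi_k$. By (5), applied to $X$ in place of $W$, $|Px|$ is stochastically at least $\chi_k$. So the median absolute error is at most a constant multiple of $(\sigma_{uu\cdot t}/\sigma_{xx\cdot t})^{1/2}$. Domination and (1) therefore give

$$\frac{\sigma_{uu\cdot s}}{\sigma_{uu\cdot t}}\cdot\frac{\sigma_{xx\cdot t}}{\sigma_{xx\cdot s}}\le C,$$

where $C$ does not depend on the parameter value.

Increasing the error variance of $Y$ sends the first factor to 1 and leaves the second unchanged. Increasing that of $X$ does the opposite. Each factor is thus bounded, and Lemma 4 gives conditions 1 and 2.

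Finally, apply Lemma 5 to an instrument that is d-connected to $X$. Along the resulting sequence $\rho=0$ and $\lambda\to1$. In units of $(\sigma_{uu}/\sigma_{xx})^{1/2}$, the IV error tends in law to $\xi/\chi_m$. In the same units, the absolute back door error is stochastically at least $|\xi|/\chi_{n-|\boldsymbol S|-1}$. Domination forces $n-|\boldsymbol S|-1\ge m$, which is condition 3. Q.E.D.

The criterion does not involve the instruments, and by Lemma 4 it needs only two d-separation tests. The hypotheses of the back door rule imply conditions 1 and 2, with the whole sets as separators. That rule therefore holds in finite samples exactly when $|\boldsymbol S|\le|\boldsymbol T|$.

Two diagrams containing $Z\to X\to Y$ show how the criterion differs from the asymptotic comparisons.

- Add $X\leftarrow W\to T\leftarrow S\to Y$. All three conditions hold, although the back door rule does not apply and $T$ does not satisfy the back door criterion.
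- Add instead $X\leftarrow S\to Y$ and an isolated $T$. Then $\sigma_{xx\cdot s}\ge r^2\sigma_{xx}$, so adjustment always has the smaller asymptotic variance. Yet condition 1 fails, so at no sample size does it dominate in $G$.

## 4 NUMERICAL EXAMPLE

Consider $Z_2\to Z_1\to X\to Y$ with an unobserved common parent of $X$ and $Y$. The instrument rule selects $Z_1$.

Take $n=101$, $\rho^2=0.99$ and $\delta=2(\sigma_{uu}/\sigma_{xx})^{1/2}$, so that $q\approx9.95$ and $c=5$. Let $r_1^2$ approach $0.01$ and $r_2^2$ approach $0$. In Lemma 1, $D\cos\varphi$ then tends in law to $10/t_{100}$ for $Z_1$ and to a Cauchy variable for $Z_2$. Hence

$$\Pr(|\hat\tau_1-\tau|>\delta)\approx\Pr(0.669<t_{100}<2.020)\approx0.23,$$

$$\Pr(|\hat\tau_2-\tau|>\delta)\approx(\arctan14.95-\arctan4.95)/\pi\approx0.04 .$$

The selected instrument makes an error of this size more than five times as often, although its asymptotic variance is smaller by an arbitrarily large factor.

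## 5 APPLICATION

Kuroki and Cai (2004, Section 6) analyze 38 observations on the painting of car bodies. For the effect of spray distance $X_4$, they list five conditional IVs given $\{X_7,X_8\}$. They note that $\{X_7,X_8,X_9\}$ d-separates $X_4$ from the four instruments other than $X_9$, and that $\{X_7,X_8\}$ satisfies the back door criterion.

By Proposition 3, the instrument $X_9$ dominates the other four in $G$. By Proposition 4, adjustment for $\{X_7,X_8\}$ dominates all five. Under their model, both recommendations are therefore exact at $n=38$ for every increasing loss.

## 6 CONCLUSION

This paper determined when two graphical selection rules remain valid for the whole distribution of the absolute error. The preference for stronger instruments is always safe exactly when $\rho^2\le1/2$. For one instrument, it is safe under any confounding once both strengths reach $1/(m-1)$. The preference for adjustment can be read from the graph exactly when two d-separations hold and adjustment uses no more covariates.

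We have not found the critical strength for several instruments when $\rho^2>1/2$. Nor have we treated two single instruments on opposite sides of (15), or pairs of IV estimators with different covariates or different numbers of instruments.

## 7 APPENDIX

We prove the second inequality in (12) for $0<q\le1$, $N>0$, $k\ge2$ and $x>1$. Put $R=(B_a/B_b)^N$. Since $R^{k/2}=R^{k/2-1}R$, it suffices to show

$$\text{(i)}\quad R\le\theta,\qquad\qquad\text{(ii)}\quad R\le\sqrt\theta\ \frac{x-g}{x-1}.$$

**Proof of (i).** Let $A=a^2+aq$. Since $a^2-\theta b^2=\theta-1$, we have $B_b/B_a\ge1-(\theta-1)/A$. From $aq>1$ we get $A\ge\theta$. We also have $A\ge N\theta$, because $b=2q-a$ gives

$$A(1+b^2)-N(1+a^2)=(a^2-2aq-q^2)^2+2a^2(1-q^2)+1-q^4\ge0.$$

Bernoulli's inequality with exponent $N'=\max(1,N)$ now gives $1/R\ge1-N'(\theta-1)/A\ge1/\theta$.

**Proof of (ii).** Note that $\theta-1=4qc/(1+b^2)$ and $N\le qc$. Put $w=(\theta-1)/(aq)$ and $\gamma=c(\theta-1)/a$. Then

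$$R\le(1+w/x)^N,\qquad Nw\le\gamma,\qquad 1-g=\frac{2c(1-q^2+c^2)}{a(1+b^2)}\ge\frac{c\gamma}{2q}.$$

If $c\le q$, then $N\le1$, so $R\le1+\gamma/x$. The arithmetic–geometric mean inequality gives

$$\sqrt\theta-1+\sqrt\theta(1-g)\ \ge\ (\theta-1)\Big\{\frac1{1+\sqrt\theta}+\frac{\sqrt\theta\,c^2}{2aq}\Big\}\ \ge\ \frac{(\theta-1)c}{\sqrt{aq}}\ \ge\ \gamma .$$

Hence $1+\gamma/x\le\sqrt\theta\{1+(1-g)/x\}$, which implies (ii).

If $c>q$, then $N-1\le q|b|$, so $(N-1)w\le4|b|/(1+b^2)\le2$. For $0\le v<1$, the derivative of $(1+wv)^N$ is therefore at most $\gamma e^{2v}\le\gamma/(1-v)^2$. Integration up to $v=1/x$ gives $R\le1+\gamma/(x-1)$. Since $1-g\ge\gamma/2$,

$$\sqrt R\le1+\frac{\gamma}{2(x-1)}\le\frac{x-g}{x-1}.$$

Together with (i), this gives (ii). Q.E.D.
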